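# Slow to Mix, Fast to Explore: Hitting Times of the Random Walk Behind FROND

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural network FROND (Kang et al., 2024) interprets fractional diffusion of order $\beta\in(0,1)$ through a random walk that jumps back to its own earlier positions. The limiting law of this walk approaches equilibrium at the slow rate $t^{-\beta}$. We ask how long the walker takes to reach a given node. This time tends to zero with the time step $\sigma$, and we find its exact order for every $\beta$ and every distance $k$. For $\beta>1/2$ it is $\sigma^{(1-\beta)^k}$. Below $1/2$ the exponent undergoes $k-1$ further phase transitions. Away from these $k-1$ points the normalized hitting time has a Weibull limit, whose shape parameter jumps at each of them. On infinite graphs of bounded degree, the set visited by a fixed time is asymptotically a ball, and we determine its radius.

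## 1 Introduction

Random walks are a standard tool for understanding how graph neural networks (GNNs) propagate information. FROND (Kang et al., 2024) replaces the time derivative of a continuous GNN by a Caputo derivative of order $\beta$. Its theory rests on a non-Markovian walk adapted from Gorenflo et al. (2002). At each step the walker stays, crosses an edge, or returns to a position drawn from its history. Kang et al. prove that, as the time step vanishes, the law of the walker solves the fractional diffusion equation and relaxes algebraically. They use this to explain why FROND resists oversmoothing.

These results describe the walker at one instant. The accompanying intuition concerns its path: the returns are presented as a restraint on the walker's drift and are likened to heavy-tailed waiting times. This suggests a question.

> *How long does the FROND walker take to reach a node at distance $k$, and how much of the graph has it seen by time $t$?*

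The diffusion equation cannot answer this. The walk with heavy-tailed waiting times solves the same equation and has infinite mean hitting times. We show that the mean hitting times of the FROND walk tend to zero.

Earlier work treats one-time laws of walks with relocation (Boyer & Romo-Cruz, 2014), the random forest formed by power-law memory (Hammond & Sheffield, 2013), and waiting times for successive mutations in a population (Schweinsberg, 2008; Durrett et al., 2009). To our knowledge, hitting times of the present walk have not been determined. Appendix A compares these works with ours.

**Main contributions.**

- We determine hitting and cover times up to constant factors for all $\beta\in(0,1)$, including the logarithmic correction at $\beta=1/2$ (Theorem 1 and Corollary 1).
- We identify the limit law of the hitting time for all but $k-1$ explicit values of $\beta$ (Theorem 2).
- We prove a shape theorem for the visited set. Its radius has order $\log(1/\sigma)/\log\log(1/\sigma)$ for $\beta<1/2$ and $\log\log(1/\sigma)$ for $\beta\ge1/2$. The leading constant depends only on $\beta$ (Theorem 3).

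## 2 Preliminaries

This section recalls the diffusion and the walk.

### 2.1 Fractional Graph Diffusion

Let $\mathcal G=(\mathcal V,\mathbf W)$ be a connected undirected weighted graph, finite or infinite. Put $d_x=\sum_yW_{xy}$ and $A(x,y)=W_{xy}/d_x$. We assume that $A(x,y)\ge w>0$ on all edges. This holds on every finite graph and on every unweighted graph of bounded degree. Distances are counted in edges.

The linear FROND model, F-GRAND-l, is $D_t^\beta\mathbf X=-\mathbf L\mathbf X$. Here $D^\beta_t$ is the Caputo derivative, $\mathbf L=\mathbf I-\mathbf W\mathbf D^{-1}$ and $\mathbf D=\operatorname{diag}(d_x)$. Throughout, $0<\beta<1$ is fixed.

### 2.2 The Non-Markovian Random Walk

The numbers $c_i=(-1)^{i+1}\binom\beta i$, $i\ge1$, form a probability distribution, with

$$\sum_{i\ge1}c_iz^i=1-(1-z)^\beta,\qquad c_1=\beta,\qquad b_n:=\sum_{i>n}c_i\asymp(n+1)^{-\beta}.$$

The symbol $\asymp$ denotes equality up to positive constant factors. For a small time step $\sigma$, write

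$$u=\sigma^\beta,\qquad \ell=\log(1/\sigma).$$

Fix a starting node $o$ and set $R_n=o$ for $n\le0$. For each $n\ge1$, the walker independently chooses one of the following actions.

1. With probability $u$, it moves from $R_{n-1}$ to a neighbor drawn from $A(R_{n-1},\cdot)$.
2. With probability $c_1-u$, it stays at $R_{n-1}$.
3. With probability $c_i$, for $i\ge2$, it returns to $R_{n-i}$.

This is the sampling rule of Kang et al. (2024, Section 3.2). Step $n$ takes place at time $n\sigma$.

## 3 Graph Exploration by the FROND Random Walk

We now state the results. All limits are taken as $\sigma\to0$, and the proofs are in Appendices B and C.

### 3.1 Hitting and Cover Times

Fix a nonempty set $Y$ of nodes at distance $k\ge1$ from $o$, and let $H=\min\{n\ge 0:R_n\in Y\}$. The hitting time is $\sigma H$. Put $\kappa_r=1+\beta(r-1)$ and

$$\theta_k(\beta)=\begin{cases}\displaystyle\min_{1\le r\le k}\frac{1-2\beta+\beta2^{r-k}}{\kappa_r},&\beta<1/2,\\[2mm](1-\beta)^k,&\beta\ge1/2.\end{cases}\tag{1}$$

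Define $T_k=\sigma^{\theta_k(\beta)}$ if $\beta\ne1/2$, and $T_k=\sigma^{2^{-k}}\ell^{-1+2^{1-k}}$ if $\beta=1/2$.

**Theorem 1.** *There are $c,C>0$, depending only on $\beta,k,w$, such that for all sufficiently small $\sigma$ and all $z>0$,*

$$\mathbb P(\sigma H\le zT_k)\le Cz,\qquad \mathbb P(\sigma H>zT_k)\le C\exp(-cz^{1-\beta}).$$

*In particular, $\mathbb E[(\sigma H)^p]\asymp T_k^p$ for every $p>0$.*

**Corollary 1.** *On a finite graph, the expected time to visit every node has order $T_k$, where $k$ is the largest distance from $o$. It therefore tends to zero.*

**Remark 1.** The same fractional equation governs the continuous-time walk whose waiting times have the Mittag-Leffler tail $E_\beta(-t^\beta)$ (Hilfer & Anton, 1995). That walk needs infinite expected time to make its first move. The waiting-time picture thus gives the correct limiting one-time laws for the FROND walk, but the wrong hitting times.

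### 3.2 Limit Law and Phase Transitions

The minimizer in (1) changes at the values

$$\beta_{k,i}=\Big(2+\frac{i}{2^{k-i}-1}\Big)^{-1},\qquad 1\le i\le k-1.$$

They satisfy $1/2>\beta_{k,1}>\dots>\beta_{k,k-1}=1/(k+1)$.

**Theorem 2.** *Suppose that $\beta$ is none of the $\beta_{k,i}$. Let $r=1+\#\{i:\beta_{k,i}>\beta\}$ and $\kappa=\kappa_r$. Then, for every $z>0$,*

$$\mathbb P(H>z\,\mathbb EH)\longrightarrow\exp\big\{-[\Gamma(1+1/\kappa)\,z]^\kappa\big\}.$$

*In particular, the limit is exponential for all $\beta\ge1/2$.*

**Remark 2.** The index $r$ locates the bottleneck. The walker waits for an $r$-th successive move whose continuations eventually reach $Y$. Once that move occurs, the remaining ones take negligible time.

### 3.3 The Visited Set

Let $\mathcal B(s)$ be the ball of radius $s$ about $o$, and put

$$k_*=\begin{cases}\dfrac{1-2\beta}{\beta}\cdot\dfrac{\ell}{\log\ell},&\beta<1/2,\\[3mm]\dfrac{\log\ell}{\log(1/(1-\beta))},&\beta\ge1/2.\end{cases}$$

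**Theorem 3.** *Let $\mathcal G$ be infinite. For every $t>0$ and $\varepsilon\in(0,1)$, with probability tending to one,*

$$\mathcal B((1-\varepsilon)k_*)\subseteq\{R_n:n\sigma\le t\}\subseteq\mathcal B((1+\varepsilon)k_*).$$

**Remark 3.** To leading order, the radius is the same on a path, a lattice and a regular tree, and it does not depend on $t$. It diverges, but it is tiny compared with the roughly $t\sigma^{\beta-1}$ edge crossings that the walker makes.

## 4 Examples

Table 1 evaluates Theorems 1 and 2 at orders used in the experiments of Kang et al. The entries are exact.

*Table 1: The exponent $\theta_k(\beta)$, with the Weibull shape $\kappa$ in parentheses.*

| $\beta$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| 0.1 | 9/10 (1) | 9/11 (1.1) | 3/4 (1.2) | 9/13 (1.3) |
| 0.3 | 7/10 (1) | 7/13 (1.3) | 11/26 (1.3) | 11/32 (1.6) |
| 0.5 | 1/2 (1) | 1/4 (1) | 1/8 (1) | 1/16 (1) |
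| 0.9 | $10^{-1}$ (1) | $10^{-2}$ (1) | $10^{-3}$ (1) | $10^{-4}$ (1) |

The orders with the slowest relaxation have the shortest hitting times. As $\beta\to1$ the exponents vanish, in agreement with the order-one hitting times of the Markovian walk on a finite graph.

## 5 Conclusion

The FROND walker covers any finite graph in vanishing time, although its limiting law relaxes only algebraically. We have found the order of this time, the limit law of hitting times, and the shape of the visited set. The exponents and the Weibull shape depend only on $\beta$ and the distance to the target.

---

# Appendix

The appendix has three parts.

1. Appendix A discusses related work.
2. Appendix B represents the walk on a random forest and estimates the sizes of its families.
3. Appendix C proves the results of Section 3.

## A Related Work

**Fractional Diffusion and Walks with Memory**

The walk is due to Gorenflo et al. (2002) on a lattice and to Kang et al. (2024) on a graph. Both relate its one-time law to fractional diffusion. Deniskin & Estrada (2026) study memory in the graph diffusion equation itself. Boyer & Romo-Cruz (2014) compute one-time moments for a relocating walk with power-law memory and a fixed probability of moving. Mailler & Uribe Bravo (2018) analyze other relocation kernels by encoding the walk on a random tree, a device we also use. Qin (2026) studies cover times of elephant random walks, which recall past increments rather than past positions.

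**The Power-Law Forest**

The forest of Appendix B was introduced by Hammond & Sheffield (2013). They proved that it is connected above exponent $1/2$ and has infinitely many components below it. Blath et al. (2013) and Igelbrink & Wakolbinger (2022) study the coalescence of finitely many ancestral lines. The transition at $1/2$ in our results has the same origin, and Lemma 1 is a variant of their moment computations. Hitting times require in addition the size distribution of a whole family of descendants, which Lemma 2 estimates. Its random coloring is the ghost field of percolation theory (Aizenman & Barsky, 1987).

**Waiting Times for Mutations**

The closest results concern the time until an individual in a Moran population carries $k$ mutations. Durrett et al. (2009) obtain nested square roots through a recursion on the number of remaining mutations, and we borrow this idea. Schweinsberg (2008) finds a sequence of regimes with exponential and Weibull limits, which our regimes below $1/2$ parallel. Durrett & Moseley (2015) treat two mutations in a spatial model, where the square root is modified in low dimensions.

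Those proofs use branching approximations or the Markov dynamics of a finite population. Here every past time remains available as a parent, and the mean age of a parent is infinite. Their theorems therefore do not apply, and the exponents and Weibull shapes are different.

## B The Memory Forest

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\beta$.

### B.1 Construction

Let $\omega_a=(K_a,\xi_a,f_a)$, $a\in\mathbb Z$, be independent and identically distributed, with the following components.

- The lag $K_a$ has law $(c_i)$.
- The variable $\xi_a\in\{0,1\}$ equals $1$ with probability $u$, and only when $K_a=1$. We then call $a$ a *mark*.
- The random map $f_a:\mathcal V\to\mathcal V$ is independent of $(K_a,\xi_a)$, and $f_a(x)$ has law $A(x,\cdot)$.

The *parent* of $a$ is $\pi(a)=a-K_a$. The walk is realized by setting, for $a\ge1$,

$$R_a=f_a(R_{a-1})\ \text{ if }a\text{ is a mark},\qquad R_a=R_{\pi(a)}\ \text{ otherwise}.\tag{2}$$

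The *line* of $a$ is $a,\pi(a),\pi^2(a),\dots$. Write $e\preceq a$ if $e$ is on this line. The *family* of $e$ is $\mathcal C(e)=\{a:e\preceq a\}$, and $\mathcal C=\mathcal C(0)$. Two families are either nested or disjoint.

The event $\{e\preceq a\}$ depends only on the lags in $(e,a]$. Its probability is $v_{a-e}$, where $\sum_nv_nz^n=(1-z)^{-\beta}$. The sequence $v_n\asymp(n+1)^{\beta-1}$ is decreasing. For $m\ge1$ put

$$V_m=\sum_{n<m}v_n\asymp m^\beta,\qquad G_m=\sum_{n<m}v_n^2,\qquad S_m=V_m^2/G_m.$$

The order of $S_m$ is $m^{2\beta}$, $m/\log(\mathrm em)$ or $m$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$.

For $0<h\le1$ define the increasing function

$$\Psi(h)=\begin{cases}h^{1/2},&\beta<1/2,\\(h\log(\mathrm e/h))^{1/2},&\beta=1/2,\\h^{1-\beta},&\beta>1/2,\end{cases}$$

with $\Psi(0)=0$. For $0<\eta\le1$ it satisfies

$$\Psi(h)\ge h^{1-\beta},\qquad \eta^{1/2}\Psi(h)\le\Psi(\eta h)\le C\eta^{(1-\beta)/2}\Psi(h).\tag{3}$$

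Let $m_h$ be the least $m$ with $hS_m\ge1$. From $S_1=1$, $S_{m+1}\le4S_m$ and the order of $S_m$, we get

$$hS_m\le4\quad(m\le m_h),\qquad hV_{m_h}\asymp\Psi(h).\tag{4}$$

### B.2 Two Inequalities

A set of coordinates *witnesses* an event if their values force the event. Events *occur disjointly* if they have pairwise disjoint witnesses.

**Reimer's inequality** (Reimer, 2000). *Under a product measure on a finite product of finite sets, the probability that two events occur disjointly is at most the product of their probabilities.*

Iteration gives the same bound for three events. Each application below involves finitely many times and distinguishes finitely many values at each time.

We also use the second-moment bound $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$.

### B.3 Family Sizes

**Lemma 1.** *The family $\mathcal C$ is almost surely finite, and $\mathbb E|\mathcal C\cap[0,m)|^2\le2V_mS_m$.*

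*Proof.* Let $I_n=\mathbf 1\{n\in\mathcal C\}$ and $\Delta_n=I_n-\sum_{i=1}^nc_iI_{n-i}$. Then $\Delta_0=1$, and $\Delta_1,\Delta_2,\dots$ are martingale differences. Generating functions give $I_n=\sum_{i\le n}v_{n-i}\Delta_i$.

With $s_i=\mathbb E\Delta_i^2$, orthogonality yields $v_n=\mathbb EI_n^2=\sum_{i\le n}s_iv_{n-i}^2$. Summing over $n<2m$ gives $G_m\sum_{i<m}s_i\le V_{2m}\le2V_m$. Hence

$$\mathbb E\Big(\sum_{n<m}I_n\Big)^2=\sum_{i<m}s_iV_{m-i}^2\le2V_mS_m.$$

The martingale $\sum_{i\le n}\Delta_i=\sum_{i\le n}b_{n-i}I_i$ is nonnegative, so it converges and $\Delta_n\to0$. Whenever $I_{n-1}=1$ and $I_n=0$, we have $\Delta_n\le-\beta$. Thus $I_n$ is eventually constant. Since $\mathbb EI_n\to0$, the constant is zero. ∎

**Lemma 2.** *(a) For $0<h\le1$, we have $\mathbb E[1\wedge h|\mathcal C|]\asymp\Psi(h)$.*

*(b) If $h$ and $n$ vary so that $hn^\beta/\Psi(h)\to\infty$, then $\mathbb E[1\wedge h|\mathcal C\cap[n,\infty)|]=o(\Psi(h))$.*

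*Proof.* Color each integer green with probability $h$, independently of everything else. Put $m=m_h$.

*Step 1: active times.* Call $a$ *active* if $\mathcal C(a)\cap[a,a+m)$ contains a green time, and let $p$ be the probability of this. The number of green times in that set has mean $hV_m$. By Lemma 1 and (4), its second moment is at most $hV_m+2h^2V_mS_m\le9hV_m$. Therefore

$$p\ge hV_m/9\ge G_m/(9V_m).\tag{5}$$

As $p\le\mathbb E[1\wedge h|\mathcal C|]$, this proves the lower bound in (a).

For $a\le a'$ we also have

$$\mathbb P(a,a'\text{ are active})\le pv_{a'-a}+p^2.\tag{6}$$

Indeed, $\{a\preceq a'\}$ is independent of $\{a'\text{ is active}\}$. If $a\not\preceq a'$, the two families are disjoint and Reimer's inequality applies.

*Step 2: a line soon meets a green line.* Let $U$ be the union of the lines of all negative green times, and let $\tau=\min\{i:\pi^i(0)\in U\}$.

Take an independent copy of the line of $0$. Let $Z$ count its active points in $(-2m,-m]$, all of which belong to $U$. Then $\mathbb EZ=p(V_{2m}-V_m)\ge cpV_m$. By (6) and (5),

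$$\mathbb EZ^2\le2\,\mathbb EZ\,(G_m+pV_m)\le C(\mathbb EZ)^2.$$

So the copy meets $U\cap(-2m,0)$ with probability at least $c$.

The true line of $0$ does so with the same probability. To see this, fix $0=a_0>\dots>a_i$. The event $\{a_0,\dots,a_{i-1}\notin U,\ a_i\in U\}$ does not depend on $K_{a_0},\dots,K_{a_{i-1}}$, because changing lags outside $U$ does not change $U$. Thus the two lines, stopped on entering $U$, have the same law.

The line of $0$ has on average $V_{2m}$ points in $(-2m,0]$. Markov's inequality now gives $\mathbb P(\tau\le L)\ge c$ for an integer $L\asymp V_m\asymp\Psi(h)/h$.

*Step 3: iteration.* The event $\{\tau>i,\ \pi^i(0)=a\}$ depends on lags at times $>a$ and colors at times $\ge a$. If in addition $\tau>i+L$, then the family of $\pi^L(a)$ contains no green time $<a$. This last event has probability $\mathbb P(\tau>L)$, and it depends on lags at times $\le a$ and colors at times $<a$. Hence $\mathbb P(\tau>i+L)\le\mathbb P(\tau>i)\mathbb P(\tau>L)$, and so $\mathbb P(\tau>i)\le C\exp(-ci/L)$.

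*Step 4: from lines to families.* By translation invariance,

$$\begin{aligned}\mathbb E\big[|\mathcal C\cap[n,\infty)|(1-h)^{|\mathcal C|}\big]&=\sum_{a\ge n}\mathbb P\big({-a}\preceq0,\ \mathcal C(-a)\text{ has no green time}\big)\\&\le\sum_{i\ge0}\mathbb P\big(\pi^i(0)\le-n,\ \tau>i\big).\end{aligned}\tag{7}$$

For $n=0$ this is at most $CL$. If $h\le1/2$, then $(1-h)^{1/h}\ge1/4$, and therefore

$$\mathbb E[|\mathcal C|;\,|\mathcal C|\le1/h]\le C\Psi(h)/h.$$

Applying this to $2^{-i}h$ gives $\mathbb P(2^{i-1}<h|\mathcal C|\le2^i)\le C\Psi(2^{-i}h)$. Sum over $i\ge1$, using (3) and the finiteness of $\mathcal C$, to obtain $\mathbb P(h|\mathcal C|>1)\le C\Psi(h)$. This proves (a), since the case $h>1/2$ is trivial.

For $n\ge1$, Markov's inequality gives $\mathbb P(\pi^i(0)\le-n)\le i\,\mathbb E[K_0\wedge n]/n\le Cin^{-\beta}$. By Cauchy–Schwarz, (7) is then at most $CL(L/n^\beta)^{1/2}$. Use this with $\eta h$ in place of $h$, where $\eta\le1/2$, and split according to whether $\eta h|\mathcal C|>1$:

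$$\mathbb E[1\wedge h|\mathcal C\cap[n,\infty)|]\le C\Psi(\eta h)+C_\eta\Psi(h)\Big(\frac{\Psi(h)}{hn^\beta}\Big)^{1/2}.$$

By (3), taking $\eta$ small proves (b). ∎

## C Proofs of Results

To reach distance $k$, the walker needs $k$ marks on a single line. Two effects limit how quickly such a line appears.

- **Available time.** A line carries on average $uV_m$ marks in a window of length $m$. Each additional mark therefore costs a factor of about $uV_m$.
- **Extinction.** If successful marks have density $h$, Lemma 2 suggests that a family finds one with probability of order $\Psi(h)$, even in unlimited time.

Sections C.1 and C.2 turn this into matching upper and lower bounds.

### C.1 The Probability That One Family Reaches the Target

Assign position $x$ to time $a$ and apply (2) to the rest of $\mathcal C(a)$. Let $F(a,x,n)$ be the event that some time in $\mathcal C(a)\cap[a,a+n]$ receives a position in $Y$. We allow $n=\infty$. This event depends only on the $\omega_e$ with $a<e\le a+n$. When it occurs, it is witnessed by a subset of $\mathcal C(a)\setminus\{a\}$.

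Write $g_x(n)=\mathbb P(F(0,x,n))$. Taking suprema over $x$ with $\operatorname{dist}(x,Y)\ge j$, and with $\sup\emptyset=0$, set

$$\bar g_j=\sup_xg_x(\infty),\qquad\delta_j(n)=\sup_x\big(g_x(\infty)-g_x(n)\big).$$

Define a nonincreasing sequence by

$$Q_0=1,\qquad Q_j=\Psi(uQ_{j-1}).$$

**Lemma 3.** *(a) For all $j\ge0$, we have $\bar g_j\le CQ_j$.*

*(b) Fix $j$. If $n\to\infty$ as $\sigma\to0$, and $un^\beta Q_{i-1}/Q_i\to\infty$ for $1\le i\le j$, then $\delta_j(n)=o(Q_j)$.*

*Proof.* (a) Let $\operatorname{dist}(x,Y)\ge j\ge1$. Call $a$ *good* if it is a mark and $F(a,f_a(x),\infty)$ occurs. This has probability at most $h=u\bar g_{j-1}$.

If $F(0,x,\infty)$ occurs, the earliest positive mark $a$ on a successful line is good, and $a-1\in\mathcal C$. Whether $a-1$ is among the $s$ smallest elements of $\mathcal C$ is decided before time $a$. It is therefore independent of whether $a$ is good. Consequently

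$$g_x(\infty)\le\mathbb P(|\mathcal C|>s)+h\,\mathbb E[s\wedge|\mathcal C|].\tag{8}$$

Take $s=\lfloor1/h\rfloor$, or let $s\to\infty$ if $h=0$. Lemma 2(a) gives $\bar g_j\le C_1\Psi(u\bar g_{j-1})$ with $C_1\ge1$. If $\bar g_{j-1}\le C_1^2Q_{j-1}$, then (3) gives

$$\Psi(u\bar g_{j-1})\le C_1\Psi(C_1^{-2}u\bar g_{j-1})\le C_1Q_j.$$

By induction, $\bar g_j\le C_1^2Q_j$ for all $j$.

(b) We have $\delta_0(n)\le\bar g_1=o(1)$. For $j\ge1$ put $n'=\lfloor n/2\rfloor$, $h=uQ_{j-1}$ and $s=\lfloor1/(\eta h)\rfloor$, where $0<\eta<1$.

Suppose that $F(0,x,\infty)$ occurs and $F(0,x,n)$ fails. For the mark $a$ above, either $a-1\ge n'$ or $F(a,f_a(x),n')$ fails. The argument for (8) gives

$$\delta_j(n)\le\mathbb P(|\mathcal C|>s)+Ch\,\mathbb E[s\wedge|\mathcal C\cap[n',\infty)|]+u\,\delta_{j-1}(n')\,\mathbb E[s\wedge|\mathcal C|].$$

The first term is at most $C\eta^{(1-\beta)/2}Q_j$. For fixed $\eta$, the second is $o(Q_j)$ by Lemma 2(b). The third is $o(Q_j)$ by induction and Lemma 2(a). Now let $\eta\to0$. ∎

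**Lemma 4.** *If $\operatorname{dist}(x,Y)=j$ and $\alpha:=uV_m\le1/2$, then*

$$g_x(jm)\ge(cw)^j\min_{0\le i\le j}\alpha^{j-i}Q_i.$$

*Proof.* Let $x'$ be a neighbor of $x$, let $n$ be finite, and put $h=uA(x,x')g_{x'}(n)$. We first show that

$$g_x(n+m)\ge c\min\{hV_m,\Psi(h)\}.\tag{9}$$

We may assume $h>0$. By (4) and monotonicity of $g_x$, it suffices to prove $g_x(n+m)\ge chV_m$ when $m\le m_h$.

Define two events.

- $D_a$: we have $a-1\in\mathcal C$, and the line of $a-1$ has no positive mark.
- $E_a$: the time $a$ is a mark, $f_a(x)=x'$, and $F(a,x',n)$ occurs.

They are independent, and $\mathbb P(E_a)=h$. Put $Z=\sum_{a=1}^m\mathbf 1_{D_a\cap E_a}$. Then $Z>0$ implies $F(0,x,n+m)$. A union bound over the location of an unwanted mark gives

$$hV_m\ge\mathbb EZ\ge h(V_m-uV_m^2)\ge hV_m/2.$$

Consider a pair $a<a'$ counted by $Z$. The case $a\preceq a'-1$ has probability at most $v_{a-1}\,u\,v_{a'-1-a}\,h$. In the other case, $\mathcal C(a)$, $\mathcal C(a')$ and the union of the lines of $a-1$ and $a'-1$ are pairwise disjoint. So $E_a$, $E_{a'}$ and $\{a-1,a'-1\in\mathcal C\}$ occur disjointly. Reimer's inequality, Lemma 1 and (4) give

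$$\mathbb EZ^2\le hV_m+2uhV_m^2+2h^2V_mS_m\le10hV_m.$$

The second-moment bound proves (9), and we may take $c\le1$.

Now induct on $j$. The case $j=0$ is trivial. For $j\ge1$ choose $x'$ at distance $j-1$ from $Y$, and take $n=(j-1)m$. For some $i\le j-1$ we have $h\ge\eta uQ_i$, where $\eta=w(cw)^{j-1}\alpha^{j-1-i}\le1$. By (9) and (3), $g_x(jm)\ge c\eta\min\{\alpha Q_i,Q_{i+1}\}$, as required. ∎

### C.2 Bounds on the Hitting Time

Put $\rho_j=\sigma^{1-\beta}/Q_j$, which is nondecreasing in $j$. Solving the recursion for $Q_j$ gives, uniformly in $j$,

$$\rho_j\asymp\begin{cases}\sigma^{1-2\beta+\beta2^{-j}},&\beta<1/2,\\\sigma^{2^{-j-1}}\ell^{-1+2^{-j}},&\beta=1/2,\\\sigma^{(1-\beta)^{j+1}},&\beta>1/2.\end{cases}\tag{10}$$

The first and third cases are equalities. In the second, $u\le Q_j\le1$ implies $\rho_j\asymp(\rho_{j-1}/\ell)^{1/2}$, and the square root keeps the accumulated constants bounded.

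For $1\le r\le k$ define

$$\Lambda_r(t)=t^{\kappa_r}/\rho_{k-r},\qquad\Lambda(t)=\min_{1\le r\le k}\Lambda_r(t).$$

Equivalently, $\Lambda_r(n\sigma)=u^rn^{\kappa_r}Q_{k-r}$.

**Proposition 1.** *(a) For $1\le r\le k$ and $t>0$,*

$$\mathbb P(\sigma H\le t)\le C\Lambda_r(t)/\Gamma(1+\kappa_r).$$

*(b) If $uV_m\le1/2$ and $\Lambda(m\sigma)\ge1$, then for every integer $J\ge1$,*

$$\mathbb P\big(H>J(k+1)m\big)\le\big(1+(cw)^kJ^{-\beta}\Lambda(m\sigma)^{1-\beta}\big)^{-J}.$$

*Proof.* (a) Let $M_r(n)$ be the expected number of sets of $r$ marks in $[1,n]$ that lie on one line. Then

$$M_r(n)=u^r\!\!\sum_{1\le a_1<\dots<a_r\le n}\ \prod_{i<r}v_{a_{i+1}-1-a_i}=u^r[z^{n-r}](1-z)^{-1-\kappa_r}\le\frac{u^rn^{\kappa_r}}{\Gamma(1+\kappa_r)}.\tag{11}$$

The last step uses $\kappa_r\le r$ and the bound $\Gamma(N+1+\kappa)/N!\le(N+\kappa)^\kappa$ for $\kappa\ge1$, which follows from log-convexity. For fixed $r$ and $n\to\infty$, the inequality in (11) is an asymptotic equality.

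If $H\le n$, the line of $H$ has at least $k$ positive marks. Let $a$ be the $r$-th. Then $\operatorname{dist}(R_a,Y)\ge k-r$ and $F(a,R_a,\infty)$ occurs. Summing over $a$ and conditioning on the variables up to time $a$ gives $\mathbb P(H\le n)\le M_r(n)\bar g_{k-r}$. Apply Lemma 3(a).

(b) By Lemma 4,

$$m^{1-\beta}g_o(km)\ge(cw)^k\min\{\Lambda(m\sigma),\ m^{1-\beta}Q_k\}.$$

By (3), $m^{1-\beta}Q_k\ge(muQ_{k-1})^{1-\beta}=\Lambda_1(m\sigma)^{1-\beta}$. The minimum is therefore at least $\Lambda(m\sigma)^{1-\beta}$.

Divide $[1,J(k+1)m]$ into $J$ blocks of length $(k+1)m$. In each block, let $Z$ count the times $a$ among the first $m$ for which $K_a>a$ and $F(a,o,km)$ occurs. Such a time has $R_a=o$, so $Z>0$ forces a visit to $Y$ within the block. Counts in different blocks are independent. Since $b_a\ge c(Jkm)^{-\beta}$, after reducing $c$ we have

$$\mathbb EZ\ge(cw)^kJ^{-\beta}\Lambda(m\sigma)^{1-\beta}.$$

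Distinct positive times with $K_a>a$ have disjoint families. Reimer's inequality gives $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$, so $\mathbb P(Z=0)\le(1+\mathbb EZ)^{-1}$. Multiply over the blocks. ∎

### C.3 Proof of Theorem 1 and Corollary 1

In this subsection and the next, constants may also depend on $k$ and $w$.

Put $T=\max_r\rho_{k-r}^{1/\kappa_r}$. Then $T\asymp T_k$. For $\beta<1/2$ this follows directly from (1) and (10). For $\beta\ge1/2$, the inequality $(1-\beta)^{-(r-1)}>\kappa_r$ for $r\ge2$ shows that $r=1$ gives the strictly smallest power of $\sigma$.

Proposition 1(a), with the maximizing $r$, gives $\mathbb P(\sigma H\le zT)\le Cz^{\kappa_r}\le Cz$ for $z\le1$.

For the upper tail take $m=\lceil T/\sigma\rceil$. Since $T\ge\rho_{k-1}\ge\sigma^{1-\beta}$, we have $m\sigma\asymp T$. Also $\Lambda(m\sigma)\ge1$ and $uV_m\asymp T^\beta\to0$. Proposition 1(b) gives $\mathbb P(H>J(k+1)m)\le\exp(-cJ^{1-\beta})$. These two bounds prove Theorem 1.

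The cover time is at least the hitting time of a farthest node, and at most the sum of the hitting times of all nodes. Monotonicity of $\rho_j$ gives $T_{k'}\le CT_k$ for $k'\le k$. This proves Corollary 1. ∎

### C.4 Proof of Theorem 2

*Step 1: scales.* Clearing denominators shows that the $(i+1)$-th ratio in (1) is smaller than the $i$-th when $\beta<\beta_{k,i}$, and larger when $\beta>\beta_{k,i}$. Together with Section C.3, this shows that the index $r$ in the theorem is the unique optimal one. Thus $\Lambda_r(T_k)\asymp1$, while $\Lambda_{r'}(T_k)\to\infty$ for $r'\ne r$.

Put $j=k-r$. For any $n\asymp T_k/\sigma$, write $\alpha=uV_n$, which tends to zero. Since $\Lambda_{r'}(n\sigma)\asymp nu\alpha^{r'-1}Q_{k-r'}$, we obtain

$$nu\alpha^{r-1}Q_j\asymp1,\qquad\frac{\alpha Q_{i-1}}{Q_i}\to\infty\quad(1\le i\le j),\qquad uS_nQ_j\to0\quad\text{if }r\ge2.\tag{12}$$

The second relation for $i=j$ comes from $r'=r+1$. It extends to smaller $i$ because $h/\Psi(h)$ is increasing. For the third, $r\ge2$ implies $\beta<1/2$, and $r'=r-1$ gives $(uQ_j)^{1/2}/(\alpha Q_j)\to\infty$. Hence $uV_n^2Q_j\to0$, and $S_n\le V_n^2$.

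Let $\gamma=\sum_xA^r(o,x)g_x(\infty)$. Lemma 3(a), Lemma 4 and (12) give $\gamma\asymp Q_j$. Define $n_*$ by

$$u^rn_*^\kappa\gamma=\Gamma(1+\kappa),$$

so that $n_*\asymp T_k/\sigma$. By (12) and Lemma 3(b), we can choose $m=o(n_*)$ with $\delta_j(m)=o(Q_j)$.

Fix $z>0$ and put $n=\lfloor zn_*\rfloor$. By (11), $M_r(n)\gamma\to z^\kappa$. In the rest of this proof, only marks at positive times are counted.

*Step 2: one and two lines.* For $0\le e<n$, let $N_e$ be the number of marks on the line of $e$. Put

$$B_e=\{N_e=r-1\},\qquad B_{e,x}=B_e\cap\{R_e=x\},\qquad\mu_e=\mathbb E\binom{N_e}{r-1}.$$

Summing over gaps gives $\mathbb E\binom{N_e}{i}\le\alpha^i$ and $u\sum_{e<n}\mu_e=M_r(n)$. The inequality $\mathbf 1\{N=r-1\}\ge\binom N{r-1}-r\binom Nr$ and the independence of the maps give

$$\mu_e-r\alpha^r\le\mathbb P(B_e)\le\mu_e,\qquad\mathbb P(B_{e,x})=\mathbb P(B_e)A^{r-1}(o,x).\tag{13}$$

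Let $\nu_{e,e'}$ be the probability that $B_e\cap B_{e'}$ occurs and the two lines share a mark. We claim that

$$\mathbb P(B_{e,x}\cap B_{e',x'})\le\mu_e\mu_{e'}A^{r-1}(o,x)A^{r-1}(o,x')+\nu_{e,e'},\tag{14}$$

$$(uQ_j)^2\sum_{e,e'<n}\nu_{e,e'}\to0.\tag{15}$$

Both are trivial for $r=1$, so let $r\ge2$.

If the lines share no mark, their segments down to their earliest marks are disjoint. The first segment witnesses that the line of $e$ contains $r-1$ marks whose maps, composed in time order, send $o$ to $x$. That event has probability at most $\mu_eA^{r-1}(o,x)$. The same holds for $e'$, and Reimer's inequality gives (14).

For (15), suppose the lines share exactly $i\ge1$ marks, the last at time $a$. The expected number of choices for these marks is $M_i(n)\le nu\alpha^{i-1}$. The remaining events concern only times after $a$. Let $q+1$ and $q'+1$ be the next marks on the two lines. If $i=r-1$, put $q=e$ and $q'=e'$ instead. The following events occur disjointly, the last two being omitted when $i=r-1$:

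- Both $q$ and $q'$ belong to $\mathcal C(a)$.
- The line of $e$ contains $r-1-i$ marks of which the earliest is $q+1$.
- The line of $e'$ contains $r-1-i$ marks of which the earliest is $q'+1$.

Disjointness holds because neither line enters the family of an unshared mark of the other. The probabilities of the last two events, summed over $e$ and $e'$ respectively, are each at most $\alpha^{r-1-i}$. Lemma 1 bounds the sum over $q,q'$. Hence

$$\sum_{e,e'<n}\nu_{e,e'}\le\sum_{i=1}^{r-1}nu\alpha^{i-1}\cdot2V_nS_n\cdot\alpha^{2(r-1-i)}\le CnS_n\alpha^{r-1}.$$

Now (15) follows from (12).

*Step 3: successful marks.* Let $X_a$ indicate that $B_{a-1}$ occurs, $a$ is a mark, and $F(a,R_a,m)$ occurs. Put

$$p_a=\mathbb E[X_a\mid\omega_e,\ e<a]=u\sum_{x,x'}\mathbf 1_{B_{a-1,x}}A(x,x')g_{x'}(m),\qquad\Pi(n)=\sum_{a=1}^np_a.$$

Only boundedly many $x$ contribute, and $p_a\le CuQ_j$. By (12), (13) and the choice of $m$, we have $\mathbb E\Pi(n)\to z^\kappa$. By (14) and (15), $\mathbb E\Pi(n)^2\le(M_r(n)\gamma)^2+o(1)$. So $\Pi(\lfloor zn_*\rfloor)\to z^\kappa$ in $L^2$ for each $z$. Monotonicity then gives

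$$\mathbb E\sup_{0\le s\le z}\big|\Pi(\lfloor sn_*\rfloor)-s^\kappa\big|\to0.\tag{16}$$

Suppose that $a'<a$ and $X_aX_{a'}=1$. Then $a'\not\preceq a$, since both are $r$-th marks. As in Lemma 4, their two families and the union of the lines of $a-1,a'-1$ are pairwise disjoint. The family of $a$ witnesses that $a$ is a mark and that $F(a,f_a(x),m)$ occurs for some $x\in\mathcal B(r-1)$. This event has probability at most $CuQ_j$. Reimer's inequality gives

$$\mathbb EX_aX_{a'}\le C(uQ_j)^2\,\mathbb P(B_{a-1}\cap B_{a'-1}).$$

By (12), (14) and (15),

$$\sum_{\substack{1\le a'<a\le n\\a-a'\le m}}\mathbb EX_aX_{a'}=O(m/n)+o(1)\to0.\tag{17}$$

*Step 4: the first success.* Let $\zeta=\inf\{a\ge1:X_a=1\}$. The event $\{\zeta\ge a-m\}$ is decided before time $a$. Using (17) and then (16),

$$\begin{aligned}\mathbb P(\zeta\le n)&=\sum_{a\le n}\mathbb E[X_a;\,\zeta\ge a-m]+o(1)\\&=\mathbb E\,\Pi\big(n\wedge(\zeta+m)\big)+o(1)=\mathbb E\big[(z\wedge(\zeta/n_*))^\kappa\big]+o(1).\end{aligned}$$

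Any subsequential limit $\Theta\in[0,\infty]$ of $(\zeta/n_*)^\kappa$ therefore satisfies $\mathbb P(\Theta\le s)=\int_0^s\mathbb P(\Theta>s')\,ds'$. This holds at continuity points, and hence everywhere. So $\Theta$ is exponential with mean one.

Finally, $H\le\zeta+m$. If $H\le n<\zeta$, then at the $r$-th mark $a$ on the line of $H$, the event $F(a,R_a,\infty)$ occurs and $F(a,R_a,m)$ fails. This has probability at most $M_r(n)\delta_j(m)=o(1)$. Thus $\mathbb P(H>zn_*)\to\exp(-z^\kappa)$.

Theorem 1 supplies uniform integrability, so $\mathbb EH/n_*\to\Gamma(1+1/\kappa)$. The theorem follows. ∎

### C.5 Proof of Theorem 3

The constants in Proposition 1 and (10) do not depend on $k$ or $j$, so both may grow as $\sigma\to0$.

*Inner ball.* Put $k_0=\lfloor(1-\varepsilon)k_*\rfloor$ and $m=\lfloor t/((k_0+1)\sigma)\rfloor$. Then $m\sigma\sim t/k_0\to0$, so $uV_m\to0$. For a node at any distance $1\le k\le k_0$,

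$$\Lambda(m\sigma)\ge\lambda:=\frac{(m\sigma)^{\kappa_{k_0}}}{\rho_{k_0-1}},\qquad\log\lambda=\log\frac1{\rho_{k_0-1}}-(1+o(1))\beta k_0\log k_0.$$

If $\beta<1/2$, then (10) gives $\log\lambda\ge(\varepsilon-o(1))(1-2\beta)\ell$. If $\beta\ge1/2$, then $(1-\beta)^{k_0}\ell\ge\ell^\varepsilon$, so $\log\lambda\ge(1-o(1))\ell^\varepsilon$. In both cases $(\log\lambda)/k_0\to\infty$.

By Proposition 1(b) with $J=1$, each such node is unvisited at time $t$ with probability at most $(cw)^{-k_0}\lambda^{-(1-\beta)}$. Degrees are at most $1/w$, so the ball has at most $(k_0+1)w^{-k_0}$ nodes. A union bound proves the first inclusion.

*Outer ball.* Put $k=\lceil(1+\varepsilon)k_*\rceil$, and let $Y$ be the set of nodes at distance at least $k$ from $o$. Proposition 1(a) with $r=k-j$ gives

$$\log\mathbb P(\sigma H\le t)\le\log(1/\rho_j)-\log\Gamma(1+\kappa_r)+O(r).$$

If $\beta<1/2$, take $j=\lceil\sqrt k\,\rceil$. Then $\log(1/\rho_j)\sim(1-2\beta)\ell$ and $\log\Gamma(1+\kappa_r)\sim(1+\varepsilon)(1-2\beta)\ell$, while $r=o(\ell)$.

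If $\beta\ge1/2$, take $j=\lceil k_*\rceil$. Then $1/\rho_j\le C\ell$ and $r\asymp\log\ell$, so $\log\Gamma(1+\kappa_r)/\log\ell\to\infty$.

In both cases the right-hand side tends to $-\infty$, which proves the second inclusion. ∎

## Limitations

The results concern paths of the walk as $\sigma\to0$. They are consistent with the one-time theorems of Kang et al. and make no claim about the accuracy of trained networks. For $\beta$ near one, the exponents are too small to be visible at practical step sizes. We determine mean hitting times only up to constant factors. At the $k-1$ values $\beta_{k,i}$, Theorem 1 still applies, but we do not identify the limit law.

## Broader Impact

This work is theoretical. It bears on simulation: the walk is a valid way to sample solutions of fractional diffusion, but first-passage times read from its paths depend on the step size and vanish as that step is refined.
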